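# Exact Wasserstein asymptotics for non-linear Gaussian filters in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order Poincaré inequalities show that a function of many Gaussian variables is nearly Gaussian if its Hessian has small spectral norm, even when the function is far from affine. We compute the Wasserstein error of the moment-matching Gaussian filter for models built from such functions. Up to a vanishing term, the error equals the distance between two explicit Gaussian distributions, in which each Hermite mode of the non-linearity is an additional state coordinate. This holds for the joint distribution of the prediction and measurement, and for the filtering distribution after any fixed number of steps. The error is bounded in the state dimension but does not in general tend to zero.

**Index Terms.** Gaussian filtering, high-dimensional filtering, Wasserstein distance, Poincaré inequalities, Hermite polynomials

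## I. Introduction

A Gaussian filter estimates the state of a non-linear system by replacing each distribution it meets with the Gaussian of the same mean and covariance. The unscented and cubature Kalman filters are numerical implementations of this principle [1]. Most of what is known about the resulting error takes the form of upper bounds that are small when the model is nearly affine.

Karvonen and Särkkä [2] derived such a bound in the Wasserstein distance from a second-order Poincaré inequality. That inequality was designed to prove central limit theorems for functions that need not be nearly affine [3], [4]. Take $X\sim\mathcal N(0,I_n)$ and $h(x)=(\|x\|^2-n)/\sqrt{2n}$. The Hessian has spectral norm $\sqrt{2/n}$, so the measurement $Y=h(X)+V$ is nearly Gaussian. It is also uncorrelated with $X$, so a Gaussian filter treats the two as independent. Yet $Y$ is almost a function of $X$ when the noise $V$ is small.

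What is the Wasserstein error of a Gaussian filter in this regime? One might expect it to vanish with the Hessian, or to grow with the dimension. We show that it does neither, and we compute it.

### A. Prior work and contributions

Let $Z=(X,Y)$ and let $\widetilde Z$ be its Gaussian filter approximation. For a Gaussian prediction $X$, Morelande and García-Fernández [5] showed that

$$
D_{\mathrm{KL}}(Z\,\|\,\widetilde Z)=\tfrac12\log\det(I+\Sigma_V^{-1}\Omega), \tag{1}
$$

where $\Sigma_V$ is the noise covariance and $\Omega$ is the covariance of the non-affine part of $h(X)$. We know of no Wasserstein counterpart of this identity. The bound in [2] covers one step, does not cover conditioning, and diverges in the example above. The multi-step bounds for ensemble and linearised Kalman filters in [6], [7] concern nearly affine models. In [8]–[10], the Wasserstein distance between a joint law of Gaussian functionals and a product law is estimated, with the aim of showing when and how fast it vanishes.

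We prove three results.

- Theorem 10 reduces the Wasserstein distance between two reweightings of a high-dimensional Gaussian to the same problem for linear statistics, provided that the weights depend on finitely many statistics with small Hessians.
- Theorem 11, the main result, gives the error of the Gaussian filter up to $o(1)$. It covers non-linear prediction, conditioning and several time-steps.
- Proposition 12 determines the one-step error for affine dynamics, within absolute constants, by a weighted sum of squared Hermite coefficients. Unlike in (1), high-order modes are discounted.

Several ingredients are borrowed. Infinitesimal Wasserstein distances are known to be negative Sobolev norms [11], which explains the scaling of our additional coordinates, although the perturbations here are not infinitesimal. Exact quotient maps of metric measure spaces are known to preserve Wasserstein distances between lifted measures [12]. Lemma 9 is an approximate, dimension-free version of this fact, and its proof uses the Hopf–Lax argument of Kuwada [13]. Our characteristic function arguments follow Nualart and Ortiz-Latorre [14]. Making a filtering problem linear by adjoining features of the state is the idea behind Koopman filters [15], [16].

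### B. Notational conventions

We write $\nabla g$, $J_g$ and $H_g$ for the gradient, Jacobian and Hessian. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Matrix inequalities are in the Löwner order.

For a finite or countable family $Z$ of square-integrable random variables, $\operatorname{pr}Z$ is a jointly Gaussian family with the same means and covariances. If $w\ge0$ is a random variable with $0<\mathbb Ew<\infty$, then $\operatorname{Law}(X;w)$ is the law of $X$ under the probability measure $w\,\mathbb P/\mathbb Ew$.

We consider sequences indexed by $n$ and suppress the index. Limits are taken as $n\to\infty$, *fixed* means independent of $n$, and *bounded* means bounded uniformly in $n$. A random variable has *bounded moments* if each of its absolute moments is bounded. Throughout, $1\le p\le2$ and $c\ge1$ are fixed.

## II. Non-linear Gaussian filtering

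For $k=1,\dots,T$, consider the system

$$
X_k=AX_{k-1}+B\phi_k(X_{k-1})+U_k,\qquad Y_k=h_k(X_k)+V_k. \tag{2}
$$

The functions $\phi_k\colon\mathbb R^n\to\mathbb R^r$ and $h_k\colon\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. The variables $X_0\sim\mathcal N(0,P_0)$, $U_k\sim\mathcal N(0,\Sigma_U)$ and $V_k\sim\mathcal N(0,\Sigma_V)$ are independent. The filtering distribution $\pi_k$ is the law of $X_k$ given $Y_1=y_1,\dots,Y_k=y_k$.

The exact Gaussian filter starts from $\widetilde\pi_0=\mathcal N(0,P_0)$ and repeats three operations.

1. *Prediction.* With $X'\sim\widetilde\pi_{k-1}$, set $\widetilde X_k=\operatorname{pr}(AX'+B\phi_k(X')+U_k)$.
2. *Joint approximation.* Set $(\widetilde X_k,\widetilde Y_k)=\operatorname{pr}(\widetilde X_k,h_k(\widetilde X_k)+V_k)$.
3. *Update.* Let $\widetilde\pi_k$ be the law of $\widetilde X_k$ given $\widetilde Y_k=y_k$.

The variables compared in [2] are $Z=(X_1,Y_1)$ and $\widetilde Z=(\widetilde X_1,\widetilde Y_1)$.

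We use the standard description of this filter by statistical linear regression [1]. For a Gaussian $X$ and a function $g$, put

$$
\widetilde g(x,N)=a+Fx+\Omega^{1/2}N, \tag{3}
$$

where $F=\mathbb EJ_g(X)$, $N$ is an independent standard Gaussian, and $a$ and $\Omega$ are the mean and covariance of $g(X)-FX$. By Stein's identity, $(X,\widetilde g(X,N))$ has the law of $\operatorname{pr}(X,g(X))$.

Apply (3) to $\phi_k$ at $\widetilde\pi_{k-1}$ and to $h_k$ at $\widetilde X_k$, with a new $N$ each time and with the coefficients frozen at the given measurement values. Substitution in (2) gives the *linearised model*. Its filtering distributions are exactly $\widetilde\pi_k$, and its first state and measurement have the law of $\widetilde Z$.

Our hypotheses refer to the linear process $\bar X_0=X_0$, $\bar X_k=A\bar X_{k-1}+U_k$.

**Assumption 1.** The numbers $m$, $r$ and $T$ are fixed. We have $\|A\|,\|B\|,\|y_k\|\le c$ and $c^{-1}I\le P_0,\Sigma_U,\Sigma_V\le cI$. Whenever $g$ is a component of $\phi_k$ and $\bar X=\bar X_{k-1}$, or $g$ is a component of $h_k$ and $\bar X=\bar X_k$, the following hold:

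1. $\mathbb E\|H_g(\bar X)\|^4\to0$.
2. The random variable $\displaystyle\sup_{v\in\mathbb R^n}\frac{|g(\bar X+v)|+\|\nabla g(\bar X+v)\|}{(1+\|v\|)^c}$ has bounded moments.

The first condition is the small-Hessian condition of [3], [4], and the second limits growth. A typical example is

$$
g(x)=b_0^\top x+\frac1{\sqrt n}\sum_{i=1}^n\big[\psi(b_i^\top x)-\mathbb E\psi(b_i^\top\bar X)\big],
$$

where the matrix $(b_0,\dots,b_n)$ has bounded norm and $\psi$ is a fixed function whose second derivative is continuous and grows polynomially. Here $\mathbb E\|H_g(\bar X)\|^4=O(1/n)$, while the non-affine part of $g(\bar X)$ typically has variance of order one. Spatial averages of a non-linear sensor response and wide two-layer networks have this form.

## III. Wasserstein distance

For laws on $\mathbb R^d$ or $\mathbb R^{\mathbb N}$, set

$$
\mathrm W_p(\pi,\pi')^p=\inf\mathbb E\|X-X'\|^p,
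$$

where the infimum is over couplings and the norm on $\mathbb R^{\mathbb N}$ is the $\ell^2$-norm. Only the difference $X-X'$ needs to be square-summable. The distance used in [2] is $d_{\mathrm W}=\mathrm W_1$. We have $\mathrm W_p\le\mathrm W_2$, and a common independent factor can be dropped: $\mathrm W_p(\pi\otimes\gamma,\pi'\otimes\gamma)=\mathrm W_p(\pi,\pi')$. See [17] for the general theory.

For finite-dimensional Gaussians with means $m_0,m_1$ and covariances $\Sigma_0,\Sigma_1$, it is known [18] that

$$
\mathrm W_2^2=\|m_0-m_1\|^2+\operatorname{tr}\Big(\Sigma_0+\Sigma_1-2\big(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\big)^{1/2}\Big). \tag{4}
$$

We need two further published results.

**Proposition 2** (Talagrand's inequality; [19]). *Let $\gamma$ be a finite or countable product of centred Gaussians with covariances at most $cI$. For every probability density $u$ with respect to $\gamma$,*

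$$
\mathrm W_2(u\gamma,\gamma)^2\le2c\int u\log u\,d\gamma .
$$

**Proposition 3** (Displacement convexity; [20], [21, Secs. 6.2 and 9.4]). *Let $\mu$ be a non-degenerate Gaussian on $\mathbb R^d$ and let $q>1$. Two laws with bounded densities with respect to $\mu$ have a unique $\mathrm W_q$-optimal coupling $(X^0,X^1)$. The relative entropy of $X^t=(1-t)X^0+tX^1$ with respect to $\mu$ is convex in $t\in[0,1]$.*

The next lemma allows us to perturb weights at a cost that does not depend on the dimension.

**Lemma 4.** *Let $X\sim\gamma$, with $\gamma$ as in Proposition 2. Let $L_0,L_1\ge0$ be random variables with mean one, and put $D=|L_0-L_1|$. Then*

$$
\mathrm W_2\big(\operatorname{Law}(X;L_0),\operatorname{Law}(X;L_1)\big)^2\le4c\,\mathbb E[D\log(1+D)]+8c\sqrt{\mathbb ED}.
$$

*Proof.* The two laws have densities $u_i(X)=\mathbb E[L_i\mid X]$. Put $a=\frac12\int|u_0-u_1|\,d\gamma\le\mathbb ED$ and suppose that $a>0$. Leave the common mass in place, and couple the probability measures $a^{-1}(u_0-u_1)_\pm\gamma$ through $\gamma$. By Proposition 2 the total cost is at most

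$$
4c\int|u_0-u_1|\log\frac{|u_0-u_1|}{a}\,d\gamma .
$$

Now use $a\log(1/a)\le\sqrt a$ and Jensen's inequality for the increasing convex function $t\log(1+t)$. ∎

In particular, suppose that two weights are bounded, have means bounded away from zero, and differ by $\varepsilon$ in $L^1$. Then the corresponding laws differ by $O(\varepsilon^{1/4})$ in $\mathrm W_2$, uniformly in $n$.

## IV. Hermite polynomials and Poincaré inequalities

Let $X\sim\mu=\mathcal N(0,P)$, where $P$ has eigenvalues $s_i>0$ and orthonormal eigenvectors $q_i$. With $\operatorname{He}_j$ the probabilists' Hermite polynomials, the functions

$$
e_\alpha(x)=\prod_i\frac{\operatorname{He}_{\alpha_i}(q_i^\top x/\sqrt{s_i})}{\sqrt{\alpha_i!}}
$$

form an orthonormal basis of $L^2(\mu)$. They are eigenfunctions of the Ornstein–Uhlenbeck operator $\mathcal Lg=x^\top P^{-1}\nabla g-\operatorname{tr}H_g$, with eigenvalues

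$$
\lambda_\alpha=\sum_i\alpha_i/s_i .
$$

We write $\hat g_\alpha=\mathbb E[g(X)e_\alpha(X)]$ and use the following standard facts [22]. Integration by parts gives $\int\nabla f^\top\nabla g\,d\mu=\int f\mathcal Lg\,d\mu$. The Poincaré inequality is

$$
\operatorname{Var}g(X)\le\|P\|\,\mathbb E\|\nabla g(X)\|^2. \tag{5}
$$

The Markov semigroup $\mathcal P_t=e^{-t\mathcal L}$ preserves $\mu$, and Mehler's formula gives $\|\nabla\mathcal P_tg\|\le\mathcal P_t\|\nabla g\|$ and $\|H_{\mathcal P_tg}\|\le\mathcal P_t\|H_g\|$. For independent standard Gaussian vectors $N$ and $N'$,

$$
\operatorname{Cov}(f(N),g(N))=\int_0^1\mathbb E\big[\nabla f(N)^\top(\nabla g)(sN+\sqrt{1-s^2}\,N')\big]\,ds. \tag{6}
$$

When $|\alpha|=1$, the function $\lambda_\alpha^{-1/2}e_\alpha$ is a Euclidean coordinate $q_i^\top x$. Our construction treats the higher-order functions, with the same scaling, as further Euclidean coordinates.

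**Definition 5.** Put $\Psi(X)=(\lambda_\alpha^{-1/2}e_\alpha(X))_{|\alpha|\ge2}$. Let $\Xi=\operatorname{pr}\Psi(X)$ be independent of $X$, so that its entries are independent variables $\xi_\alpha\sim\mathcal N(0,1/\lambda_\alpha)$. The *lift* of $g$ is

$$
g^\star(x,\Xi)=\mathbb Eg(X)+\mathbb E[J_g(X)]\,x+\sum_{|\alpha|\ge2}\sqrt{\lambda_\alpha}\,\hat g_\alpha\xi_\alpha .
$$

The series converges almost surely and in $L^2$, and $(X,\Xi,g^\star(X,\Xi))$ has the law of $\operatorname{pr}(X,\Psi(X),g(X))$.

To lift the system (2), let $\Psi_k$ be the map associated with $\bar X_k$. Take

$$
(\Xi_0,\dots,\Xi_T)=\operatorname{pr}\big(\Psi_0(\bar X_0),\dots,\Psi_T(\bar X_T)\big)
$$

independent of all other variables. Lift $\phi_k$ at $\bar X_{k-1}$ and $h_k$ at $\bar X_k$. The *lifted model* is given by $X_0^\star=X_0$ and

$$
X_k^\star=AX_{k-1}^\star+B\phi_k^\star(X_{k-1}^\star,\Xi_{k-1})+U_k,\qquad Y_k^\star=h_k^\star(X_k^\star,\Xi_k)+V_k. \tag{7}
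$$

This model is linear and Gaussian. Where the linearised model represents the non-affine parts of the functions by white noise, (7) represents them by hidden states that are correlated over time.

**Definition 6.** Let $d$ be fixed. A sequence of $\mathbb R^d$-valued functions $g$ is *weakly curved at $X$* if, for each component, $\mathbb Eg_i(X)$ and $\mathbb E\|\nabla g_i(X)\|^4$ are bounded and $\mathbb E\|H_{g_i}(X)\|^4\to0$. Weak derivatives are allowed.

The Poincaré inequality has two consequences for such functions.

**Lemma 7.** *Suppose that $P\le cI$, that every $\lambda_\alpha$ is an integer multiple of a fixed $\eta>0$, and that $g$ is weakly curved at $X$. Put $g^{(k)}=\sum_{\lambda_\alpha=k\eta}\hat g_\alpha e_\alpha$. For fixed $k,l\ge1$,*

$$
J_{g^{(k)}}J_{g^{(l)}}^\top-\delta_{kl}\,k\eta\operatorname{Cov}g^{(k)}(X)\to0\quad\text{in }L^1(\mu). \tag{8}
$$

*Proof.* Fix two components $i,j$ and let $R_{kl}$ be the $(i,j)$ entry of the left side of (8). Integration by parts shows that $R_{kl}$ has mean zero. It also shows that the gradients of different spectral components are orthogonal in $L^2(\mu)$. Hence $\mathbb E|R_{kl}|$ is bounded uniformly in $k$, $l$ and $n$.

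For $s,t>0$, the function $F=(\nabla\mathcal P_sg_i)^\top\nabla\mathcal P_tg_j$ satisfies

$$
F-\mathbb EF=\sum_{k,l\ge1}e^{-\eta(ks+lt)}R_{kl}
$$

and

$$
\|\nabla F\|\le(\mathcal P_s\|H_{g_i}\|)(\mathcal P_t\|\nabla g_j\|)+(\mathcal P_s\|\nabla g_i\|)(\mathcal P_t\|H_{g_j}\|).
$$

By (5) and the Cauchy–Schwarz inequality, $\operatorname{Var}F\to0$.

Now fix $k_0,l_0$ and put $z_{kl}=\mathbb E[R_{kl}\operatorname{sign}R_{k_0l_0}]$. These numbers are uniformly bounded. Any entrywise subsequential limit of the array $(z_{kl})$ gives the coefficients of a power series that vanishes on $(0,1)^2$, so the limit is zero. Thus $\mathbb E|R_{k_0l_0}|=z_{k_0l_0}\to0$. ∎

**Lemma 8.** *Let $\mathcal X$ be a centred Gaussian vector with covariance at most $cI$, and let $X$ be a subvector with covariance at least $c^{-1}I$. Let $g$ be weakly curved at $\mathcal X$, and put*

$$
G=g(\mathcal X),\qquad \bar g(X)=\mathbb E[G\mid X],\qquad \Sigma=\operatorname{Cov}(G-\bar g(X)).
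$$

*Then $\bar g$ is weakly curved at $X$. For every fixed continuous function $w$ with compact support,*

$$
\mathbb E[w(G)\mid X]-\bar w(\bar g(X))\to0\quad\text{in }L^1,
$$

*where $\bar w$ is the convolution of $w$ with $\mathcal N(0,\Sigma)$.*

*Proof.* Write $\mathcal X=MX+M'N$, where $N$ is standard Gaussian and independent of $X$. The covariance bounds give $\|M\|,\|M'\|\le c$. Since $\bar g(x)=\mathbb Eg(Mx+M'N)$, the first claim follows from Jensen's inequality.

Fix $\theta\in\mathbb R^d$. Put $F(x,z)=\theta^\top g(Mx+M'z)$ and $F_0=\theta^\top(G-\bar g(X))$, and define

$$
\tau=\int_0^1\nabla_zF(X,N)^\top\,\mathbb E\big[(\nabla_zF)(X,sN+\sqrt{1-s^2}\,N')\mid X,N\big]\,ds .
$$

Each term in the gradient of $\tau$ with respect to $(X,N)$ is an average of a Hessian of $F$ multiplied by a gradient of $F$. As in Lemma 7, (5) gives $\operatorname{Var}\tau\to0$.

Apply (6) conditionally on $X$. It shows that $\mathbb E\tau=\theta^\top\Sigma\theta$ and that $\rho(t)=\mathbb E[e^{itF_0}\mid X]$ satisfies $\rho'(t)=-t\,\mathbb E[\tau e^{itF_0}\mid X]$. Integrating this equation gives

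$$
\mathbb E\big|\rho(1)-e^{-\theta^\top\Sigma\theta/2}\big|\le\tfrac12\mathbb E|\tau-\mathbb E\tau|\to0 .
$$

Fourier inversion and dominated convergence prove the second claim for smooth $w$. Uniform approximation proves it in general. ∎

## V. Wasserstein asymptotics for Gaussian filters

A central limit theorem describes only the distribution of a few statistics of $X$. The next lemma gives the cost of moving the whole vector $X$ so as to change that distribution.

**Lemma 9.** *Let $X\sim\mu=\mathcal N(0,P)$ with $0<P\le cI$. Let $\Lambda$ be a fixed positive diagonal matrix and put $\nu=\mathcal N(0,\Lambda^{-1})$. Suppose that the polynomial maps $\Phi$ satisfy*

$$
\mathcal L\Phi=\Lambda\Phi\qquad\text{and}\qquad\Gamma:=J_\Phi J_\Phi^\top\to I\ \text{ in }L^1(\mu).
$$

*Then $\Phi(X)$ converges in law to $\nu$. If $u_0,u_1$ are fixed bounded continuous probability densities with respect to $\nu$ and $\mu_i=\operatorname{Law}(X;u_i(\Phi(X)))$, then*

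$$
\mathrm W_p(\mu_0,\mu_1)\to\mathrm W_p(u_0\nu,u_1\nu).
$$

*Proof.* Integration by parts gives $\Lambda\,\mathbb E[\Phi e^{i\theta^\top\Phi}]=i\,\mathbb E[\Gamma\theta e^{i\theta^\top\Phi}]$. The characteristic function $\rho$ of $\Phi(X)$ therefore satisfies $\nabla\rho(\theta)=-\Lambda^{-1}\theta\rho(\theta)+o(1)$ locally uniformly. Integration along rays proves the first claim.

It follows that the image of $\mu_i$ under $\Phi$ converges to $u_i\nu$. Moreover, for large $n$ the densities of $\mu_0$ and $\mu_1$ with respect to $\mu$ are at most a fixed $M$. Write $\omega=\mathrm W_p(u_0\nu,u_1\nu)$.

*Lower bound.* If $p>1$, take $q=p$. If $p=1$, choose $q>1$, depending on $n$, such that $\mathrm W_q(\mu_0,\mu_1)\le\mathrm W_1(\mu_0,\mu_1)+1/n$. Let $(X^0,X^1)$ be the $\mathrm W_q$-optimal coupling and $X^t$ its linear interpolation.

The law of $X^t$ also has density at most $M$. To see this, suppose that $a=\mathbb P(X^t\in E)>0$ and condition the coupling on this event. The conditioned coupling is optimal between its marginals, whose densities are at most $M/a$. Its interpolation at time $t$ is concentrated on $E$. Proposition 3 gives $\log(1/\mu(E))\le\log(M/a)$, that is, $a\le M\mu(E)$.

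Since $\|J_\Phi\|\le1+\|\Gamma-I\|$, we have

$$
\|\Phi(X^1)-\Phi(X^0)\|\le(1+\beta)\|X^1-X^0\|,\qquad\beta=\int_0^1\|\Gamma(X^t)-I\|\,dt .
$$

The density bound yields $\mathbb E\beta\le M\int\|\Gamma-I\|\,d\mu\to0$. The pairs $(\Phi(X^0),\Phi(X^1))$ are tight, and each of their limit laws couples $u_0\nu$ and $u_1\nu$. By the portmanteau theorem,

$$
\liminf\mathbb E\|X^1-X^0\|^p\ge\liminf\mathbb E\frac{\|\Phi(X^1)-\Phi(X^0)\|^p}{(1+\beta)^p}\ge\omega^p .
$$

Hence $\liminf\mathrm W_p(\mu_0,\mu_1)\ge\omega$.

*Upper bound.* Fix $\varepsilon>0$. Let $(\zeta^0,\zeta^1)$ be an optimal coupling of $u_0\nu$ and $u_1\nu$, conditioned to lie in a large ball. Add to $(1-t)\zeta^0+t\zeta^1$ an independent variable with a smooth density supported in a small ball. Let $v_t$ be the density of the sum with respect to $\nu$, and let $b_t(z)$ be the conditional mean of $\zeta^1-\zeta^0$ given that the sum equals $z$.

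Choosing first the large ball and then the small one, we can ensure that, for $i=0,1$,

$$
v_i\le2\sup u_i,\qquad\int|v_i-u_i|\,d\nu\le\varepsilon,\qquad\int_0^1\!\!\int\|b_t\|^pv_t\,d\nu\,dt\le\omega^p+\varepsilon. \tag{9}
$$

The field $b_t$ is bounded. The functions $v_t$ and $F_t=v_tb_t$ are smooth and supported in a fixed ball, and they satisfy the continuity equation $\partial_tv_t=z^\top\Lambda F_t-\operatorname{tr}J_{F_t}$.

For a bounded Lipschitz function $\chi$, integration by parts gives

$$
\int\nabla\chi^\top J_\Phi^\top F_t(\Phi)\,d\mu=\int\chi\,\big[(\mathcal L\Phi)^\top F_t(\Phi)-\operatorname{tr}(J_{F_t}(\Phi)\Gamma)\big]\,d\mu .
$$

The hypotheses on $\Phi$ thus imply, uniformly in $t$ and $\chi$,

$$
\int\chi\,(\partial_tv_t)(\Phi)\,d\mu=\int\nabla\chi^\top J_\Phi^\top b_t(\Phi)\,v_t(\Phi)\,d\mu+o(1)\sup|\chi|. \tag{10}
$$

Fix $R>0$ and let $\chi$ be Lipschitz with values in $[0,R]$. Define

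$$
\chi_t(x)=\inf_{x'}\big\{\chi(x')+t^{1-p}\|x-x'\|^p\big\}.
$$

This function is Lipschitz in $(t,x)$ and satisfies $0\le\chi_t\le\chi$. Convexity gives $\chi_{t+s}(x+sb)\le\chi_t(x)+s\|b\|^p$ for every vector $b$. At every point of differentiability, therefore, $\partial_t\chi_t+b^\top\nabla\chi_t\le\|b\|^p$.

Differentiate $\int\chi_tv_t(\Phi)\,d\mu$ in $t$, use (10) and the last inequality, and integrate. Uniformly in $\chi$, we obtain

$$
\begin{aligned}
\int\chi_1v_1(\Phi)\,d\mu-\int\chi\,v_0(\Phi)\,d\mu
&\le\int_0^1\!\!\int\|J_\Phi^\top b_t(\Phi)\|^pv_t(\Phi)\,d\mu\,dt+o(1)\\
&\le\omega^p+\varepsilon+o(1).
\end{aligned} \tag{11}
$$

The second line uses $\|J_\Phi\|^p\le1+\|\Gamma-I\|$, the convergence of $\Phi(X)$ in law, and (9).

Put $\mu_i'=\operatorname{Law}(X;v_i(\Phi(X)))$. The normalising constants tend to one, so these laws eventually have densities at most a fixed $M'$. Consider the truncated cost $\min\{\|x-x'\|^p,R\}$. In its Kantorovich dual [17, Thm. 5.10], the potential $\chi$ may be taken Lipschitz with values in $[0,R]$, and the conjugate potential is at most $\chi_1$. By (11), some coupling of $\mu_0'$ and $\mu_1'$ has truncated cost at most $\omega^p+\varepsilon+o(1)$.

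The part of this coupling on $\{\|x-x'\|^p>R\}$ has mass $a\le(\omega^p+\varepsilon+o(1))/R$. Its normalised marginals have densities at most $M'/a$. By Proposition 2, this part can be recoupled at untruncated cost at most $a[8c\log(M'/a)]^{p/2}$. Letting $n\to\infty$ and then $R\to\infty$ gives

$$
\limsup\mathrm W_p(\mu_0',\mu_1')^p\le\omega^p+\varepsilon .
$$

Finally, (9) and Lemma 4 give $\limsup\mathrm W_2(\mu_i,\mu_i')=O(\varepsilon^{1/4})$. Let $\varepsilon\to0$. ∎

We next replace the eigenfunctions by arbitrary weakly curved functions, which may also depend on variables that are integrated out.

**Theorem 10.** *Let $\mathcal X$, $X$ and $G$ be as in Lemma 8, and put $(X,\Xi,G^\star)=\operatorname{pr}(X,\Psi(X),G)$. Let $w_0,w_1\colon\mathbb R^d\to[0,\infty)$ have bounded Lipschitz constants and supports in a fixed ball. Suppose that $\mathbb Ew_i(G)$ and $\mathbb Ew_i(G^\star)$ are bounded away from zero. Then the laws*

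$$
\mu_i=\operatorname{Law}(X;w_i(G)),\qquad\mu_i^\star=\operatorname{Law}\big((X,\Xi);w_i(G^\star)\big)
$$

*satisfy $\mathrm W_p(\mu_0,\mu_1)-\mathrm W_p(\mu_0^\star,\mu_1^\star)\to0$.*

*Proof.* Both distances are bounded by Proposition 2. Pass to a subsequence along which the absolute value of their difference converges to its upper limit. We may then take further subsequences freely. In particular, assume that $w_0$ and $w_1$ converge uniformly and that the matrix $\Sigma$ of Lemma 8 converges. Let $\bar w_i$ be the limit of the convolutions of $w_i$ with $\mathcal N(0,\Sigma)$. It is a fixed bounded Lipschitz function.

*Step 1: conditioning.* By Lemmas 4 and 8, replacing $w_i(G)$ by $\bar w_i(\bar g(X))$ changes $\mu_i$ by $o(1)$ in $\mathrm W_2$.

Since the Hermite polynomials form a basis, the affine regression of $G$ on $(X,\Psi(X))$ is $\bar g(X)$. The operation $\operatorname{pr}$ preserves regression coefficients and residual covariances. Hence $G^\star-\bar g^\star(X,\Xi)$ is independent of $(X,\Xi)$ and has law $\mathcal N(0,\Sigma)$. We may therefore also replace $w_i(G^\star)$ by $\bar w_i(\bar g^\star(X,\Xi))$. From now on, write $g$ for $\bar g$.

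*Step 2: rounding the spectrum.* Fix $\eta>0$. Round each $1/s_i$ up to an integer multiple $1/s_i'$ of $\eta$, and let $\lambda_\alpha'$ be the resulting eigenvalues. Multiply the $i$th eigencoordinate of $X$ by $(s_i'/s_i)^{1/2}$, and multiply $\xi_\alpha$ by $(\lambda_\alpha/\lambda_\alpha')^{1/2}$. All these factors lie in $[(1+c\eta)^{-1/2},1]$, so both distances change by $O(\eta)$.

In the new coordinates $g$ is still weakly curved and has the same Hermite coefficients, and $g^\star$ is still its lift. As $\eta$ is arbitrary, it suffices to treat the case in which every $\lambda_\alpha$ is a multiple of a fixed $\eta$.

*Step 3: truncation.* In the notation of Lemma 7,

$$
\mathbb E\Big\|\sum_{k>K}g^{(k)}(X)\Big\|^2\le\frac1{K\eta}\sum_{i=1}^d\mathbb E\|\nabla g_i(X)\|^2 .
$$

The lift of this tail has the same second moment. By Lemma 4, deleting the tail changes both distances by an amount that tends to zero as $K\to\infty$, uniformly for large $n$. It remains to treat $\mathbb Eg+\sum_{k\le K}g^{(k)}$ for a large fixed $K$. Each $g^{(k)}$ is a polynomial.

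*Step 4: the common limit.* Along a subsequence, $\mathbb Eg\to g_\infty$ and $\operatorname{Cov}g^{(k)}(X)\to C_kC_k^\top$ for $k\le K$. Here $C_k$ has full column rank, and has no columns if the limit is zero. With $C_k^+$ the pseudoinverse, put

$$
\Phi_k=(k\eta)^{-1/2}C_k^+g^{(k)},\qquad\Phi=(\Phi_1,\dots,\Phi_K).
$$

By (8), $\Phi$ satisfies the hypotheses of Lemma 9, where $\Lambda$ has diagonal blocks $k\eta I$. Also, $g^{(k)}-\sqrt{k\eta}\,C_k\Phi_k=(I-C_kC_k^+)g^{(k)}\to0$ in $L^2(\mu)$. Lemmas 4 and 9 show that the first distance tends to $\mathrm W_p(u_0\nu,u_1\nu)$, where

$$
u_i(z)\propto\bar w_i\Big(g_\infty+\sum_{k\le K}\sqrt{k\eta}\,C_kz_k\Big).
$$

The truncated lifted weights involve only finitely many $\xi_\alpha$, so the other coordinates may be dropped. On the remaining Gaussian space, the lift of $g^{(k)}$ is a linear function of coordinates of variance $1/(k\eta)$. It is thus an eigenfunction with eigenvalue $k\eta$. It has the same covariance as $g^{(k)}$, and the expression in (8) vanishes for it identically. The preceding paragraph applies with the same $C_k$, so the second distance has the same limit. ∎

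We now return to filtering. Let $\gamma_k$ be the law of $\Xi_k$. In the lifted model (7), put $Z^\star=(X_1^\star,Y_1^\star)$ and let $\pi_T^\star$ be the law of $(X_T^\star,\Xi_T)$ given $Y_1^\star=y_1,\dots,Y_T^\star=y_T$. This law is given by the Gaussian conditioning formulas.

**Theorem 11.** *Under Assumption 1, for every $p\in[1,2]$,*

$$
\mathrm W_p(Z,\widetilde Z)=\mathrm W_p\big(\operatorname{Law}(Z^\star,\Xi_1),\ \operatorname{Law}(\widetilde Z)\otimes\gamma_1\big)+o(1), \tag{12}
$$

$$
\mathrm W_p(\pi_T,\widetilde\pi_T)=\mathrm W_p\big(\pi_T^\star,\ \widetilde\pi_T\otimes\gamma_T\big)+o(1). \tag{13}
$$

*All four laws on the right are Gaussian, and the distances are bounded in $n$.*

*Proof.* Write $\phi_k^\circ,h_k^\circ$ for the functions of any one of the original, linearised and lifted models. Their arguments are the state and auxiliary variables, namely the $N$ in (3) or the $\Xi_k$. The auxiliary variables are independent of $X_0$ and the noises.

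*Step 1: moments.* In each model the state is $\bar X_k+R_k$, where $R_0=0$ and $R_k=AR_{k-1}+B\phi_k^\circ$. At $\bar X+v$, each model function is bounded by $\Theta(1+\|v\|)^c$ for some $\Theta$ with bounded moments. For the original functions and their gradients, this is Assumption 1. The lifted functions have bounded slopes, and their values at $\bar X$ are Gaussian with bounded means and covariances. The same is true of the linearised functions as long as their coefficients are bounded.

By induction and Hölder's inequality, $R_k$ has bounded moments in each model. So do all the functions just listed, evaluated along the trajectory of any of the models.

Conditioning on measurements multiplies the law by a product of likelihoods $\mathcal N(y_k\mid h_k^\circ,\Sigma_V)$. This product is bounded above, and its mean is bounded away from zero by Jensen's inequality. The moment bounds therefore survive conditioning.

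The coefficients $F$, $a$ and $\Omega$ of each regression (3) are moments under such a conditioned law, which involves only earlier regressions. Thus they are bounded by the same induction.

*Step 2: a common reference measure.* Let $\bar Y\sim\mathcal N(0,I_m)$ be independent of everything else, and put

$$
S_k=B^\top\Sigma_U^{-1}(\bar X_k-A\bar X_{k-1}),\qquad Q=B^\top\Sigma_U^{-1}B .
$$

Evaluate the model functions along $\bar X$ and define

$$
w^\circ=\ell^\circ\exp\sum_{k=1}^T\Big((\phi_k^\circ)^\top S_k-\tfrac12(\phi_k^\circ)^\top Q\phi_k^\circ\Big).
$$

Given the auxiliary variables, the exponential is the density of the model's state trajectory with respect to that of $\bar X$.

For (13), take $X=\bar X_T$ and $\ell^\circ=\prod_k\mathcal N(y_k\mid h_k^\circ,\Sigma_V)$. For (12), take $T=1$, $X=(\bar X_1,\bar Y)$ and $\ell^\circ=\mathcal N(\bar Y\mid h_1^\circ,\Sigma_V)/\mathcal N(\bar Y\mid0,I)$. In both cases $\mathbb Ew^\circ$ is bounded above and away from zero.

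Let $\mathcal X$ consist of $\bar X_0,\dots,\bar X_T$, $\bar Y$ and the variables $N$. Let $G$ list $\bar Y$, the $S_k$, and the values of the original and linearised functions along $\bar X$. The hypotheses of Lemma 8 hold with a larger $c$. The original and linearised weights are $w_0(G)$ and $w_1(G)$, where $\log w_0$ and $\log w_1$ are quadratic polynomials with bounded coefficients. The left side of (12) or (13) is therefore $\mathrm W_p(\mu_0,\mu_1)$ in the notation of Theorem 10.

A Hermite polynomial of degree at least two in $\bar X_k$ is uncorrelated with every linear function of $\mathcal X$. Consequently, $G^\star$ is obtained from $G$ by replacing the original functions with their lifts. Thus $w_0(G^\star)$ is the weight of the lifted model, while $w_1(G^\star)$ is the unchanged linearised weight and involves no $\Xi_k$.

It follows that $\mu_0^\star$ and $\mu_1^\star$ are the laws on the right side of (13). For (12), $\Psi(X)$ also contains polynomials that involve $\bar Y$. These are uncorrelated with $G$, so their coordinates form a common independent factor. Dropping it gives the laws on the right side of (12).

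*Step 3: compact supports.* Put $\kappa_R(z)=\min\{1,(R+1-\|z\|)_+\}$ and

$$
L_0=\frac{w_i(G)}{\mathbb Ew_i(G)},\qquad L_1=\frac{L_0\kappa_R(G)}{\mathbb E[L_0\kappa_R(G)]} .
$$

Under $L_0\mathbb P$, the vector $G$ has bounded moments by Step 1. Here we also use that, along a model trajectory, $S_k$ equals $B^\top\Sigma_U^{-1}U_k+Q\phi_k^\circ$. Hence $\mathbb E[L_0\kappa_R(G)]=1-O(1/R)$.

For large $R$, the variable $D=|L_0-L_1|$ satisfies $D\le L_0$ and $\mathbb ED=O(1/R)$. Since $\log(1+L_0)$ is at most a fixed multiple of $1+\|G\|^2$,

$$
\mathbb E[D\log(1+D)]\le(\mathbb ED)^{1/2}\big(\mathbb E[L_0\log^2(1+L_0)]\big)^{1/2}=O(R^{-1/2}).
$$

The same estimates hold for $G^\star$. By Lemma 4, replacing $w_i$ with $\kappa_Rw_i$ moves each of the four laws by $O(R^{-1/4})$, uniformly in $n$. Theorem 10 applies to $\kappa_Rw_i$. Letting $n\to\infty$ and then $R\to\infty$ proves (12) and (13).

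Finally, $\mathbb E[L_0\log L_0]$ is bounded, so the distances are bounded by Proposition 2. ∎

When the dynamics are affine, (12) can be compared directly with (1). Let $B=0$ and $h=h_1$, and write $P_Z=\operatorname{Cov}(Z)$. Denote the Gaussian distance on the right side of (12) by $\Delta_p$. With the Hermite expansion taken at $X_1$, define

$$
\mathcal E=\sum_{|\alpha|\ge2}\begin{pmatrix}0\\ \hat h_\alpha\end{pmatrix}^{\!\top}(I+\lambda_\alpha P_Z)^{-1}\begin{pmatrix}0\\ \hat h_\alpha\end{pmatrix}.
$$

**Proposition 12.** *If $B=0$, then $\mathcal E\le\Delta_2^2\le4\mathcal E$ and $\sqrt{2/\pi}\,\Delta_2\le\Delta_1\le\Delta_2$. Under Assumption 1, therefore,*

$$
\sqrt{2\mathcal E/\pi}-o(1)\le d_{\mathrm W}(Z,\widetilde Z)\le2\sqrt{\mathcal E}+o(1). \tag{14}
$$

*Proof.* Both $Z^\star$ and $\widetilde Z$ have the law of $\operatorname{pr}Z$, and we subtract their common mean. Replace all but finitely many of the $\xi_\alpha$ inside $Y_1^\star$ by independent copies. This preserves $P_Z$ and changes $\Delta_p$ by an arbitrarily small amount. It is therefore enough to work with finitely many $\alpha$.

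Let $\Sigma_0$ be the covariance of the product law and $\Sigma_1$ that of $(Z^\star,\Xi_1)$. They differ only in the cross-covariances $c_\alpha=\lambda_\alpha^{-1/2}(0,\hat h_\alpha)$. Put

$$
b_\alpha=(P_Z+\lambda_\alpha^{-1}I)^{-1}c_\alpha,\qquad\chi(z,\xi)=\sum_\alpha\xi_\alpha b_\alpha^\top z .
$$

The means of $\chi$ under the two laws differ by $\sum_\alpha b_\alpha^\top c_\alpha=\mathcal E$, and $\mathbb E\|\nabla\chi\|^2=\mathcal E$ under both. Since $\chi$ is quadratic,

$$
\chi(u)-\chi(u')=\tfrac12(\nabla\chi(u)+\nabla\chi(u'))^\top(u-u').
$$

Taking expectations under an optimal coupling gives $\mathcal E\le\sqrt{\mathcal E}\,\Delta_2$.

The constant matrix $M=H_\chi$ satisfies $\Sigma_1=\Sigma_0+M\Sigma_0+\Sigma_0M$ and $\operatorname{tr}(M\Sigma_0M)=\mathcal E$. Consider the centred Gaussian with covariance

$$
(I+M)\Sigma_0(I+M)=\Sigma_1+M\Sigma_0M .
$$

It is obtained from the first law by applying $I+M$, and from the second by adding independent noise. Each operation costs at most $\sqrt{\mathcal E}$ in $\mathrm W_2$, so $\Delta_2\le2\sqrt{\mathcal E}$.

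The optimal map between two centred non-degenerate Gaussians is a positive-definite matrix [18]. Let $t_i$ be its eigenvalues. In its orthonormal eigenbasis, let $\sigma_i$ be the standard deviation of the $i$th coordinate under the first law. Then $\Delta_2^2=\sum_i(t_i-1)^2\sigma_i^2$. The function $u\mapsto\sum_i(t_i-1)\sigma_i|u_i|$ is $\Delta_2$-Lipschitz, and its two means differ by $\sqrt{2/\pi}\,\Delta_2^2$. Hence $\Delta_1\ge\sqrt{2/\pi}\,\Delta_2$. ∎

The matrix in (1) is $\Omega=\sum_{|\alpha|\ge2}\hat h_\alpha\hat h_\alpha^\top$, which weights all modes equally. In $\mathcal E$, a mode with a large eigenvalue receives a weight of order $1/\lambda_\alpha$. The Cauchy–Schwarz inequality gives

$$
\frac{(\operatorname{tr}\Omega)^2}{\operatorname{tr}\Omega+\|P_Z\|\,\mathbb E\operatorname{tr}(J_hJ_h^\top)}\le\mathcal E\le\operatorname{tr}\Omega .
$$

Under Assumption 1 with $B=0$, it follows that $d_{\mathrm W}(Z,\widetilde Z)\to0$ if and only if $\Omega\to0$. Small Hessians thus make the joint approximation accurate only when $h$ is also asymptotically affine in mean square.

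## VI. A numerical example

Take $B=0$, $A=aI$, $P_0=I$ and $\Sigma_U=(1-a^2)I$ with a fixed $|a|<1$. For a fixed degree $j\ge2$, let

$$
Y_k=\frac1{\sqrt{j!\,n}}\sum_{i=1}^n\operatorname{He}_j(X_{k,i})+V_k,\qquad V_k\sim\mathcal N(0,\sigma^2).
$$

The case $j=2$ is the example of the introduction. Assumption 1 holds for fixed measurement values. The lift of the measurement function is $\sqrt j\,\xi_k$, where $\xi_k\sim\mathcal N(0,1/j)$ is the component of $\Xi_k$ along a unit vector. All other state coordinates can be dropped. With $s^2=1+\sigma^2$, (4) and (12) give

$$
\lim_{n\to\infty}\mathrm W_2(Z,\widetilde Z)^2=2\Big(j^{-1}+s^2-\sqrt{j^{-2}+s^4+2s\sigma/j}\Big). \tag{15}
$$

The Gaussian filter has zero gain in this model, so $\widetilde\pi_T=\mathcal N(0,I)$. The process $\sqrt j\,\xi_k$ is a stationary scalar autoregression with unit variance and coefficient $a^j$. Let $\hat m_T$ and $\hat v_T$ be its Kalman filter mean and variance, given the measurements $y_1,\dots,y_T$ with noise variance $\sigma^2$. Then (13) gives

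$$
\lim_{n\to\infty}\mathrm W_2(\pi_T,\widetilde\pi_T)^2=\frac{\hat m_T^2+(1-\sqrt{\hat v_T})^2}{j}. \tag{16}
$$

The table evaluates (15), (16) and (1) for $\sigma^2=0.05$, the measurement noise variance used in [2].

| Degree $j$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $\lim\mathrm W_2(Z,\widetilde Z)$ | 0.765 | 0.655 | 0.581 | 0.384 |
| $\lim\mathrm W_2(\pi_1,\widetilde\pi_1)$ for $y_1=1$ | 0.871 | 0.711 | 0.616 | 0.390 |
| $D_{\mathrm{KL}}(Z\,\Vert\,\widetilde Z)$ | 1.522 | 1.522 | 1.522 | 1.522 |

By Proposition 12, the limit of $d_{\mathrm W}(Z,\widetilde Z)$ lies between $\sqrt{2/\pi}\approx0.80$ times the first row and the first row itself.

For comparison, the leading term of the bound in [2] is $3/\sqrt2$ times a product of four factors. In this example they are at least $\sigma^{-2}$, $\sqrt j$, $\sqrt{j(j-1)/n}$ and $n$, so the bound exceeds $42\,j\sqrt{(j-1)n}$. It diverges with both the dimension and the degree. The Kullback–Leibler divergence depends on neither. The actual Wasserstein error converges as the dimension grows, and its limit in $\mathrm W_2$ decreases with the degree.

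## VII. Conclusion

For high-dimensional models with small Hessians, Theorem 11 expresses the Wasserstein error of the Gaussian filter as a distance between two Gaussians. A Hermite mode with eigenvalue $\lambda_\alpha$ acts as a hidden state of variance $1/\lambda_\alpha$, and the filter errs by replacing these states with white noise. The result covers the conditional distributions left open in [2], and it gives matching upper and lower asymptotics.

The result is asymptotic, and our proof gives no rate for the $o(1)$ terms. It also keeps the measurement dimension, the number of non-linear directions in the dynamics and the time horizon fixed. We do not know how fast these may grow with the state dimension.
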